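# Linear Complementarity Problems with Sparse Rows: A Fixed-Parameter Algorithm and Matching Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of finding a solution with at most $s$ nonzero entries to a rational linear complementarity problem (LCP) whose matrix has at most $r\ge2$ nonzero entries per row and $c$ per column. Sumita, Kakimura and Makino gave an algorithm with parameter dependence $((r+c)rcs)^{O(cs)}$. We show that no bound on the columns is needed: the dependence can be reduced to $r^s s!$, and to $2^s$ when $r=2$. With a column bound, the same algorithm achieves $(e\,r\min\{c,s\})^s$. We also prove lower bounds for sparsities that are constant or grow like powers of $s$. The Strong Exponential Time Hypothesis excludes $2^{(1-\varepsilon)s}$ for $r=2$ and $(rs)^{(1-\varepsilon)s}$ for $r\ge3$. The Exponential Time Hypothesis implies that the three-parameter bound is optimal up to a constant factor in the exponent when $r\ge3$ and $c\ge6$.

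## 1 Introduction

For $M\in\mathbb Q^{n\times n}$ and $q\in\mathbb Q^n$, the *linear complementarity problem* $\mathrm{LCP}(M,q)$ asks for a vector $z\in\mathbb R^n$ satisfying
$$Mz+q\ge0,\qquad z\ge0,\qquad z^\top(Mz+q)=0. \tag{1}$$
It includes linear and convex quadratic programming [4], and deciding solvability is NP-complete [1].

We study three measures of sparsity. An instance is *$r$-row-sparse* if each row of $M$ has at most $r$ nonzero entries, *$c$-column-sparse* if each column has at most $c$, and *$(r,c)$-sparse* if both conditions hold. The *$s$-support LCP* asks for a solution with at most $s$ nonzero entries. The problem is *fixed-parameter tractable* in some of these parameters if it can be solved in time $f\cdot L^{O(1)}$, where $f$ is a computable function of those parameters and $L$ is the bit size of the input.

The LCP is NP-hard already for $r=2$ [17], and the $s$-support LCP is $W[2]$-hard in $s$ alone [6, 18]. Sumita, Kakimura and Makino [18] proved fixed-parameter tractability in $s$, $r$ and $c$ together, with $f=((r+c)rcs)^{O(cs)}$. This is the best earlier bound known to us. Their algorithm enumerates candidate supports in a graph of bounded degree, following the treatment of sparse bimatrix games by Hermelin, Huang, Kratsch and Wahlström [8]. Row sparsity and solution size were known to suffice for some problems without complementarity. Damaschke [5] gave branching algorithms for sparse solutions of linear equations, and Kratsch [12] described one for covering integer programs.

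Our main result (Theorem 5) removes the parameter $c$. For $r\ge2$, we solve the $s$-support $r$-row-sparse LCP in $F(r,s)\cdot L^{O(1)}$ time, where
$$F(r,s)=\prod_{k=0}^{s-1}\bigl((r-2)k+r\bigr)\le r^s s!.$$
For example, $F(2,s)=2^s$ and $F(3,s)=(s+2)!/2$. On $(r,c)$-sparse instances the same algorithm also runs in $(erc)^s L^{O(1)}$ time. Thus $c$ disappears from the exponent, and for fixed $r$ and $c$ the dependence on $s$ drops from $s^{O(s)}$ to $2^{O(s)}$.

We complement the algorithm with lower bounds under the Exponential Time Hypothesis (ETH) and its strong form (SETH), summarized in Table 1. They show that the jump from $2^s$ at $r=2$ to $s^{(1+o(1))s}$ at $r=3$ is unavoidable under SETH. For small $c$, we do not determine the best constant in the exponent.

**Table 1.** Parameter dependence for the $s$-support LCP. In the lower bounds, $r$ and $c$ are constants or regular functions of $s$ (Section 3), $\varepsilon>0$ is arbitrary, and $\delta>0$ is an absolute constant.

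| Matrix | Upper bound (Theorem 5) | Excluded bound |
|---|---|---|
| $r=2$ | $2^s$ | $2^{(1-\varepsilon)s}$, SETH (Theorem 10) |
| $r\ge3$ | $r^s s!\le(rs)^s$ | $(rs)^{(1-\varepsilon)s}$, SETH (Theorem 10) |
| $(r,c)$-sparse | $(e\,r\min\{c,s\})^s$ | $(r\min\{c,s\})^{\delta s}$ for $r\ge3$, $c\ge6$, ETH (Theorem 11) |

Our main result conflicts with Theorem 7 of [18], which asserts $W[1]$-hardness for $r=2$. The proof is omitted there. It is described as a reduction from deciding whether a 2-CNF formula has a satisfying assignment with *at most* $s$ true variables. That problem is fixed-parameter tractable by simple branching (see [13]); the $W[1]$-complete version asks for *exactly* $s$ true variables. The hardness claim does hold for supports of size exactly $s$ (Remark 6).

The algorithm branches on minimal infeasible subsystems. Such subsystems are a familiar source of cuts in mixed-integer programming [2] and in linear programming with complementarity constraints [9]. Our contribution is to bound the branching in terms of $r$ and $s$ alone. In the reductions, we group Boolean variables as Pătraşcu and Williams do [15], and we encode choices by points in convex position, a common device in geometric hardness proofs (see, e.g., [7]). Subset sum was already used for column-sparse LCPs in [18]. Lower bounds of the form $s^{\Omega(s)}$ were studied systematically by Lokshtanov, Marx and Saurabh [14].

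We write $[n]=\{1,\dots,n\}$ and take logarithms to base two. The *support* of $z\ge0$ is $S_z=\{j\mid z_j>0\}$. For $S\subseteq[n]$, the restrictions of $z$ and of the $i$-th row of $M$ to $S$ are $z_S$ and $M_{iS}$.

Section 2 gives the algorithm, and Section 3 proves the lower bounds. Section 4 applies the algorithm to sparse bimatrix games.

## 2 Fixed-parameter algorithm

Let $\mathrm{LCP}(M,q)$ be $(r,c)$-sparse, with $r\ge2$ and $c\ge1$, and let $1\le s\le n$. If no column bound is given, take $c=n$.

For $S\subseteq[n]$, let $\mathrm{LP}(S)$ be the following system of inequalities in $x\in\mathbb R^S$:
$$x_j\ge0\ \ (j\in S),\qquad M_{iS}x+q_i\ge0\ \ (i\in[n]),\qquad -M_{iS}x-q_i\ge0\ \ (i\in S). \tag{2}$$
A feasible point of $\mathrm{LP}(S)$, extended by zeros, solves (1). If there is no feasible point, we use the infeasibility to locate another element of the support.

▶ **Definition 1.** An *obstruction* for $S$ is an inclusion-minimal infeasible subsystem $I$ of $\mathrm{LP}(S)$. Let $R(I)$ be the set of rows of $M$ that contribute an inequality to $I$, and put
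$$C(I)=\{j\notin S\mid M_{ij}\ne0\text{ for some }i\in R(I)\}.$$

An obstruction can be found in polynomial time: scan the inequalities, deleting each one whose removal leaves the current system infeasible.

For a solution $z$ of (1), let $\Gamma(z)$ be the set of columns having a nonzero entry in some row $i$ with $M_{iS_z}\ne0$. There are at most $c|S_z|$ such rows, so $|\Gamma(z)|\le rc|S_z|$.

▶ **Lemma 2.** *Let $I$ be an obstruction for $S$, and let $z$ be a solution of (1) with $S\subseteq S_z$. Then $C(I)\cap S_z\ne\emptyset$ and $C(I)\subseteq\Gamma(z)$.*

**Proof.** We have $Mz+q\ge0$, and complementarity gives $(Mz+q)_i=0$ for $i\in S$. If $z$ vanished on $C(I)$, then $(Mz+q)_i=M_{iS}z_S+q_i$ would hold for all $i\in R(I)$. The vector $z_S$ would then satisfy $I$, which is impossible.

Next suppose that $M_{iS_z}=0$ for some $i\in R(I)$. An inequality of $I$ coming from row $i$ contains no variable. It reads $q_i\ge0$, or possibly $-q_i\ge0$ if $i\in S$. Since $q_i=(Mz+q)_i$, this inequality is true and can be deleted from $I$, contrary to minimality. Hence $M_{iS_z}\ne0$ for all $i\in R(I)$, which gives $C(I)\subseteq\Gamma(z)$. ◀

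The next lemma makes no use of column sparsity.

▶ **Lemma 3.** *Every obstruction $I$ for $S$ satisfies $|C(I)|\le(r-2)|S|+r$.*

**Proof.** Let $v\le|S|$ be the number of variables with a nonzero coefficient in $I$. By Helly's theorem, an infeasible system of linear inequalities in $v$ variables has an infeasible subsystem of at most $v+1$ inequalities (see [16]). Thus $|I|\le v+1$.

Each of these $v$ variables occurs in at least two inequalities of $I$, where sign constraints count as inequalities. Indeed, suppose that one occurred only once. By minimality, the other inequalities would have a common solution, and we could adjust this variable to satisfy the remaining inequality as well.

Associate with each inequality of $I$ its full coefficient vector in $\mathbb Q^n$, which is a unit vector or, up to sign, a row of $M$. These vectors have at most $r(v+1)$ nonzero entries in total. At least $2v$ of the entries lie in columns of $S$, and at least $|C(I)|$ lie outside $S$. Therefore
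$$|C(I)|\le r(v+1)-2v\le(r-2)|S|+r.\qquad ◀$$

The algorithm maintains two disjoint sets: $S$ contains indices assumed to be in the support, and $X$ contains indices assumed to be outside it.

**Algorithm for the $s$-support LCP**

Call $\mathrm{Search}(\emptyset,\emptyset)$, where $\mathrm{Search}(S,X)$ is the following procedure.

**Step 1:** If $\mathrm{LP}(S)$ is feasible, output a feasible point extended by zeros, and return.

**Step 2:** If $|S|=s$, return.

**Step 3:** Compute an obstruction $I$ for $S$, and list $C(I)\setminus X$ as $j_1<\dots<j_p$.

**Step 4:** For each $h\in[p]$ with $|S|+|X|+h\le rcs$, call $\mathrm{Search}(S\cup\{j_h\},\,X\cup\{j_1,\dots,j_{h-1}\})$.

Every output is a solution with support size at most $s$.

▶ **Claim 4.** *For every solution $z$ with $|S_z|\le s$, some output $z'$ satisfies $S_{z'}\subseteq S_z$.*

**Proof.** Say that a call is *consistent* if $S\subseteq S_z$, $X\cap S_z=\emptyset$ and $S\cup X\subseteq\Gamma(z)$. The initial call is consistent. Consider a consistent call of maximum depth, and suppose that $\mathrm{LP}(S)$ is infeasible.

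By Lemma 2, $S_z$ meets $C(I)$ for every obstruction $I$. Hence $|S|<s$, and Step 3 is reached. As $X\cap S_z=\emptyset$, there is a least $h$ with $j_h\in S_z$. Lemma 2 also gives $S\cup X\cup\{j_1,\dots,j_h\}\subseteq\Gamma(z)$, so $|S|+|X|+h\le rcs$. The $h$-th recursive call is therefore made, and it is consistent. This contradicts the choice of the call.

Thus $\mathrm{LP}(S)$ is feasible, and Step 1 outputs a suitable $z'$. ◀

We bound the number of calls in two ways. A call at depth $k$ has $|S|=k$, so by Lemma 3 there are at most $F(r,k)$ such calls. Since $F(r,k+1)\ge2F(r,k)$, the total is at most $2F(r,s)$.

For the second bound, observe that passing to the $h$-th child increases $|S|+|X|$ by exactly $h$. A call at depth $k$ is therefore determined by the values of $|S|+|X|$ along its path from the root. After the initial zero, these values form a strictly increasing sequence of $k$ elements of $[rcs]$. The number of calls is thus at most
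$$\sum_{k=0}^{s}\binom{rcs}{k}\le(erc)^s.$$

Each call takes $L^{O(1)}$ time and space, and the recursion has depth at most $s$. We obtain the main theorem.

▶ **Theorem 5.** *For $r\ge2$, the $s$-support $r$-row-sparse LCP can be solved deterministically in $F(r,s)\cdot L^{O(1)}$ time and polynomial space. If the instance is also $c$-column-sparse, the running time is at most*
$$\min\{F(r,s),(erc)^s\}\cdot L^{O(1)}\le(e\,r\min\{c,s\})^s\cdot L^{O(1)}.$$
*Within these bounds, the algorithm lists solutions whose supports include every inclusion-minimal solution support of size at most $s$.*

## 3 Hardness results

ETH states that, for some $\gamma>0$, 3SAT on $N$ variables cannot be solved in $O(2^{\gamma N})$ time. SETH states that, for every $\varepsilon>0$, there is a $k$ such that $k$-SAT cannot be solved in $O(2^{(1-\varepsilon)N})$ time [10, 11].

To treat constant and growing sparsities together, we call a function $f$ from positive integers to positive integers *regular* if it is nondecreasing, computable in $s^{O(1)}$ time, and satisfies $f(2s)=O(f(s))$. Examples are constants and rounded positive rational powers of $s$. Every regular function is polynomially bounded.

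We describe instances as *systems* over nonnegative variables. A variable $z_j$ may have one *complementary row*, an affine function $w_j$ for which we require $w_j(z)\ge0$ and $z_jw_j(z)=0$. A *binary* variable is one with complementary row $1-z_j$; its possible values are $0$ and $1$. A system may also have *side constraints*, which are ordinary linear inequalities.

To convert a system into an LCP, give the zero row to each variable without a complementary row. Make each side constraint the complementary row of a new variable whose column is zero. Solutions of the LCP restrict to solutions of the system, and solutions of the system extend by zeros. Thus the conversion preserves both sparsities and the existence of a solution with support size at most $s$.

▶ **Remark 6.** Given a graph, take a binary variable for each vertex and the side constraint $z_u+z_v\le3/2$ for each edge $uv$. The side constraints are never tight, so the new variables in the resulting LCP must vanish. Its solution supports are precisely the independent sets. Hence finding a solution with support size *exactly* $s$ is $W[1]$-hard for $r=2$.

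### 3.1 Row-sparse instances

We first construct systems that force a choice among many alternatives using a small support.

▶ **Definition 7.** A *$(Q,\sigma)$-selector* is a system with distinguished variables $y_0,\dots,y_{Q-1}$, called *outputs*, such that

- (S1) every solution has a positive output, and
- (S2) for each $A\in\{0,\dots,Q-1\}$, some solution with support size at most $\sigma$ has $y_A=1$ and all other outputs zero.

▶ **Lemma 8.** *For $b\ge1$, the following selectors can be constructed in $Q^{O(1)}$ time:*

1. *a 2-row-sparse selector with $Q=2^b$ and $\sigma=b+1$;*
2. *for $r\ge3$ and $m\ge2$, an $r$-row-sparse selector with $Q=((r-2)m)^b$ and $\sigma=b+2m+1$.*

**Proof.** For (1), take a variable $y_P$ for each binary word $P$ of length at most $b$. The outputs are those with $|P|=b$. Impose $y_\emptyset\ge1$, and for $|P|<b$ give $y_P$ the complementary row $1-y_{P0}-y_{P1}$. If such a $y_P$ is positive, then so is one of $y_{P0}$ and $y_{P1}$. This proves (S1). For (S2), assign $1$ to the prefixes of the desired word and $0$ to all other words.

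For (2), use words over the alphabet $[m]\times[r-2]$. Take a binary variable $y_P$ for each word of length at most $b$, again with the longest words as outputs. For $P=(j_1,a_1)\cdots(j_t,a_t)$ and $j\in[m]$, define
$$\xi^P_j=\sum_{h\le t:\ j_h=j}m^{b-h},\qquad \theta_t=\sum_{h=t+1}^{b}m^{b-h}.$$
Then $\sum_j\xi^P_j=\theta_0-\theta_t$, and $\theta_t=m\theta_{t+1}+1$ for $t<b$.

Add variables $x_1,\dots,x_m,p_1,\dots,p_m$ and the side constraints
$$y_\emptyset\ge1,\qquad p_1\le x_1,\qquad p_j\le p_{j-1}+x_j\ \ (2\le j\le m),\qquad p_m\ge\theta_0.$$
They imply $\sum_jx_j\ge\theta_0$. Finally, for each word $P$ of length $t<b$ and each $j\in[m]$, impose
$$x_j\le\xi^P_j+\theta_{t+1}+\theta_0\Bigl(1-y_P+\sum_{a=1}^{r-2}y_{P(j,a)}\Bigr). \tag{3}$$
Every row contains at most $r$ variables.

Suppose that $|P|=t<b$, that $y_P=1$, and that all one-letter extensions of $P$ have value zero. Summing (3) over $j$ gives
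$$\sum_jx_j\le\theta_0-\theta_t+m\theta_{t+1}=\theta_0-1,$$
a contradiction. Starting from $y_\emptyset=1$, we therefore reach a positive output. This proves (S1).

For (S2), fix a word $A$ of length $b$. Set $y_P=1$ exactly for its prefixes, let $x=\xi^A$, and let $p_j=x_1+\dots+x_j$. The support size is at most $b+2m+1$, and only (3) needs checking. If the expression in parentheses is at least $1$, then (3) follows from $x_j\le\theta_0$. Otherwise $P$ is a prefix of $A$, the expression is zero, and the next letter of $A$ does not have first component $j$. Then $x_j-\xi^P_j\le\sum_{h=t+2}^{b}m^{b-h}=\theta_{t+1}$, as required. ◀

We next check the clauses of a formula using two variables per row and only a constant amount of additional support. In the rest of this subsection, constant factors may depend on $g$ and $k$, but constants hidden in exponents of $Q$ do not.

▶ **Lemma 9.** *Fix integers $g\ge k\ge1$. Let $\psi$ be a $k$-CNF formula with $N$ variables and no repeated clauses. Take an $r$-row-sparse $(Q,\sigma)$-selector from Lemma 8 with $g\lfloor\log Q\rfloor\ge N$. In $Q^{O(k)}$ time we can construct an $r$-row-sparse system that has a solution with support size at most*
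$$s=g\sigma+(4k+2)\binom gk$$
*if $\psi$ is satisfiable, and has no solution otherwise.*

**Proof.** Divide the variables of $\psi$ into $g$ blocks of size at most $\lfloor\log Q\rfloor$. For each block $i$, take a copy of the selector with outputs $y_{i,A}$, and fix a surjection from $\{0,\dots,Q-1\}$ onto the truth assignments of the block.

Perform the following construction separately for every set $\{i_1<\dots<i_k\}$ of $k$ blocks. A tuple $(A_1,\dots,A_k)$ of output indices has the *code* $\sum_hA_hQ^{h-1}<Q^k$, and distinct tuples have distinct codes. Call a code *bad* if the corresponding assignments falsify a clause whose variables all lie in these blocks.

Put $\Lambda=4^{Q^k}$. For each sign $\eta\in\{+1,-1\}$, introduce variables $v^\eta_0,\dots,v^\eta_k$ and impose $v^\eta_0\le1$. For each $h\in[k]$ and each output index $A$, introduce a variable $a^\eta_{h,A}$ with complementary row $\Lambda-v^\eta_{h-1}-a^\eta_{h,A}$, and impose
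$$a^\eta_{h,A}\ge y_{i_h,A},\qquad v^\eta_h\le2^{\eta AQ^{h-1}}\bigl(\Lambda-a^\eta_{h,A}\bigr). \tag{4}$$
For every bad code $\kappa$, impose
$$2^{-\kappa}v^{+1}_k+2^{\kappa}v^{-1}_k\ge5/2. \tag{5}$$
There are $O(Q^k)$ new rows, each with at most two variables and with coefficients of $O(Q^k)$ bits. The construction takes $Q^{O(k)}$ time.

Suppose that the system has a solution. By (S1), choose a positive output in each block. Consider any $k$ blocks, with chosen indices $A_1,\dots,A_k$ and code $\kappa$. By (4), $a^\eta_{h,A_h}>0$, so complementarity gives $\Lambda-a^\eta_{h,A_h}=v^\eta_{h-1}$. Hence $v^\eta_h\le2^{\eta A_hQ^{h-1}}v^\eta_{h-1}$ for every $h$, and $v^\eta_k\le2^{\eta\kappa}$. If $\kappa$ were bad, the left side of (5) would be at most $2$. Every clause lies within some $k$ blocks, so the chosen assignments satisfy $\psi$.

Conversely, represent a satisfying assignment by one output in each block, and use the selector solutions from (S2). For $k$ blocks with chosen indices $A_1,\dots,A_k$ and code $\kappa^*$, put
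$$v^\eta_0=1,\qquad v^\eta_h=2^{\eta A_hQ^{h-1}}v^\eta_{h-1},\qquad a^\eta_{h,A_h}=\Lambda-v^\eta_{h-1},$$
and set the other variables $a^\eta_{h,A}$ to zero. Every $v^\eta_h$ is at most $2^{Q^k}$, and every power of two in (4) is at least $2^{-Q^k}$. Thus $a^\eta_{h,A_h}\ge1$, and both (4) and the complementarity conditions hold. Every bad code $\kappa$ differs from $\kappa^*$, so the left side of (5) is $2^{\kappa^*-\kappa}+2^{\kappa-\kappa^*}\ge5/2$. Each set of $k$ blocks adds $4k+2$ elements to the support. ◀

▶ **Theorem 10.** *Assume SETH, and let $0<\varepsilon<1$.*

1. *The $s$-support 2-row-sparse LCP cannot be solved in $2^{(1-\varepsilon)s}L^{O(1)}$ time.*
2. *For every regular function $r\ge3$, the $s$-support $r(s)$-row-sparse LCP cannot be solved in $(r(s)\,s)^{(1-\varepsilon)s}L^{O(1)}$ time.*

**Proof.** Put $H(s)=s$ in case (1), and $H(s)=s\log(r(s)s)$ in case (2). Suppose that an algorithm runs in $O(2^{(1-\varepsilon)H(s)}L^d)$ time, where $d\ge1$. Fix $g\ge k$. We choose the selector in Lemma 9 so that, as $N\to\infty$,
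$$H(s)=(1+o(1))N,\qquad \log Q=(1+o(1))N/g. \tag{6}$$
In case (1), take $b=\lceil N/g\rceil$.

In case (2), define for $b\ge2$
$$m_b=\lceil b/\log b\rceil,\qquad s_b=g(b+2m_b+1)+(4k+2)\binom gk,\qquad Q_b=\bigl((r(s_b)-2)m_b\bigr)^b.$$
We have $s_b=(1+o(1))gb$. Since $r-2\ge r/3$, we also have
$$\log\bigl((r(s_b)-2)m_b\bigr)=\log\bigl(r(s_b)s_b\bigr)-O(\log\log b).$$
Consequently $g\log Q_b=(1+o(1))H(s_b)$. Moreover $s_b/s_{b-1}\to1$, and regularity gives $H(s_b)/H(s_{b-1})\to1$. The least $b$ with $g\lfloor\log Q_b\rfloor\ge N$ therefore satisfies (6). We use Lemma 8(2) with this $b$, with $m=m_b$, and with $r=r(s_b)$.

By Lemma 9 and (6), we can decide $k$-SAT in time
$$2^{(1-\varepsilon+o(1))N}\cdot Q^{O(dk)}.$$
For $g$ sufficiently large in terms of $d$, $k$ and $\varepsilon$, the last factor is $O(2^{\varepsilon N/2})$. Thus $k$-SAT is solvable in $O(2^{(1-\varepsilon/3)N})$ time for every $k$, contradicting SETH. ◀

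### 3.2 Row- and column-sparse instances

The selector in Lemma 8(2) has many nonzero entries in the columns of the variables $x_j$. To control the columns, we use a different construction, starting from subset sum.

Under ETH, there is a $\gamma>0$ such that subset sum with $N$ positive integers of $O(N)$ bits cannot be solved in $O(2^{\gamma N})$ time. This follows from the sparsification lemma [11] and the textbook reduction from 3SAT [3, Section 34.5.5].

▶ **Theorem 11.** *Assume ETH. There is a $\delta>0$ such that, for all regular functions $r\ge3$ and $c\ge6$, the $s$-support $(r(s),c(s))$-sparse LCP cannot be solved in*
$$\bigl(r(s)\min\{c(s),s\}\bigr)^{\delta s}L^{O(1)}$$
*time.*

**Proof.** Take a subset sum instance with $N$ integers and target $T$. For $m\ge4$, put $s=7m$, $r=r(s)$, $c=c(s)$, and
$$D=\min\{\lfloor c/2\rfloor-1,\lfloor\sqrt m\rfloor\}\ge2,\qquad \ell_m=\lfloor\log((r-2)D)\rfloor\ge1.$$
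Choose the least $m\ge4$ with $m\ell_m\ge N$. By regularity, the integers $\ell_m$ are nondecreasing and $\ell_m-\ell_{m-1}=O(1)$. They are either eventually constant or tend to infinity, so $\ell_m/\ell_{m-1}\to1$. Hence $m\ell_m=(1+o(1))N$.

Divide the integers into $m$ groups of size at most $\ell_m$. List all subset sums of group $j$, with repetitions as needed, as $w_{j,t,a}$ for $(t,a)\in[D]\times[r-2]$. We must decide whether one pair $(t,a)$ can be chosen for each group so that the chosen values sum to $T$.

We guess the multiset of first components of the chosen pairs, written as $t_1\ge\dots\ge t_m$. There are at most $(m+1)^D=2^{o(m)}$ guesses, and we build one system for each.

Let $K=2m+1$, and let $\Lambda$ be $K^D$ plus the sum of all input integers. Introduce variables $x_j,u_j,v_j$ and binary variables $y_{j,t,a}$. We use the abbreviations
$$Y_{j,t}=\sum_ay_{j,t,a},\qquad W_{j,t}=\sum_aw_{j,t,a}\,y_{j,t,a}.$$
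For all $j\in[m]$ and $t\in[D]$, impose
$$2K^{-t}x_j-K^{-2t}u_j\le2/K+Y_{j,t}, \tag{7}$$
$$x_j\le K^t+\Lambda(1-Y_{j,t}),\qquad u_j\ge K^{2t}Y_{j,t}, \tag{8}$$
$$W_{j,t}\le v_j\le W_{j,t}+\Lambda(1-Y_{j,t}). \tag{9}$$
In addition, require
$$\sum_jx_j\ge\sum_hK^{t_h},\qquad \sum_ju_j\le\sum_hK^{2t_h},\qquad \sum_jv_j=T. \tag{10}$$
We express each left side of (10) through $m$ partial-sum variables, as in $p_1=x_1$ and $p_j=p_{j-1}+x_j$. Each equation is written as two side constraints.

Every row has at most $r$ variables. Each of $x_j,u_j,v_j$ occurs in at most $2D+2\le c$ rows. Each binary variable occurs in at most six rows, including its complementary row, and each partial-sum variable in at most four. The system is thus $(r,c)$-sparse, and it has size $N^{O(1)}$.

Suppose that pairs $(t(j),a(j))$ solve the subset sum instance, and consider the matching guess. Set
$$x_j=K^{t(j)},\qquad u_j=K^{2t(j)},\qquad v_j=w_{j,t(j),a(j)},\qquad y_{j,t(j),a(j)}=1,$$
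and set all other binary variables to zero. Including the partial sums, the support has size at most $7m$. Constraints (8)–(10) hold. The left side of (7) is $2\rho-\rho^2$ with $\rho=K^{t(j)-t}$. This equals $1$ if $t(j)=t$, is nonpositive if $t(j)>t$, and is at most $2/K$ if $t(j)<t$. So (7) holds too.

Conversely, suppose that one of the systems has a solution. By (9), every $Y_{j,t}$ is $0$ or $1$. We construct distinct indices $j_1,\dots,j_m$ with $Y_{j_h,t_h}=1$. Suppose that $j_1,\dots,j_{h-1}$ have been found, and let $J$ be the set of remaining indices. Applying (8) to the indices already found, and using (10), we get
$$\sum_{j\in J}x_j\ge\sum_{i\ge h}K^{t_i},\qquad \sum_{j\in J}u_j\le\sum_{i\ge h}K^{2t_i}.$$
Put $t=t_h$ and $\rho_i=K^{t_i-t}$. For $i\ge h$ we have $0<\rho_i\le1$, and $\rho_h=1$. Hence
$$\sum_{j\in J}\bigl(2K^{-t}x_j-K^{-2t}u_j\bigr)\ge\sum_{i\ge h}(2\rho_i-\rho_i^2)\ge1.$$
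Some term on the left is at least $1/m>2/K$. By (7), its index $j$ has $Y_{j,t}=1$, and we take $j_h=j$.

It follows that every group $j$ has some $t$ with $Y_{j,t}=1$. By (9), $v_j$ is then a subset sum of group $j$, and by (10) these sums add up to $T$.

It remains to compare the parameters. Put $Z=(r-2)D\ge2$. The definition of $D$ gives $c\le2D+3$ or $s<7(D+1)^2$. In either case $\min\{c,s\}\le16D^2$. Since $r\le3(r-2)$, we obtain
$$r\min\{c,s\}\le48Z^2\le Z^8\le2^{16\ell_m}.$$
An algorithm as in the statement, with $\delta=\gamma/200$, would therefore solve subset sum in time
$$2^{o(m)}\cdot2^{112\delta m\ell_m}\cdot N^{O(1)}=2^{(0.56\gamma+o(1))N}.$$
This contradicts the choice of $\gamma$. ◀

## 4 Sparse bimatrix games

An $n\times n$ bimatrix game $(A,B)$ is *$\ell$-sparse* if every row and column of both payoff matrices has at most $\ell$ nonzero entries. Consider the problem of finding a Nash equilibrium in which each player uses at most $k$ strategies. Hermelin et al. [8] solve it with parameter dependence $\ell^{O(k\ell)}$, and with dependence $\ell^{O(k)}$ when all payoffs are nonnegative. Theorem 5 gives the latter bound for payoffs of arbitrary signs.

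▶ **Corollary 12.** *Let $\ell\ge2$. In a rational $\ell$-sparse bimatrix game, we can find a Nash equilibrium with both supports of size at most $k$, or decide that none exists, in $(e\ell(\ell+1))^{2k}L^{O(1)}$ time. If only the rows of $A$ and the columns of $B$ are assumed to have at most $\ell$ nonzero entries, $F(\ell,2k)\cdot L^{O(1)}$ time suffices.*

**Proof.** Guess the signs $\alpha,\beta\in\{-1,0,1\}$ of the equilibrium payoffs of the row and column players, and guess strategies $i$ and $j$ in their respective supports. Take variables $x_h$ and $y_h$ with complementary rows $\alpha-(Ay)_h$ and $\beta-(B^\top x)_h$, respectively. Add the side constraint $(Ay)_i\ge\alpha$ if $\alpha\ne0$, and $y_j\ge1$ otherwise. Similarly, add $(B^\top x)_j\ge\beta$ if $\beta\ne0$, and $x_i\ge1$ otherwise.

Every solution has $y\ne0$, because either $(Ay)_i=\alpha\ne0$ or $y_j\ge1$. Likewise $x\ne0$. By complementarity, each player uses only best responses, so normalizing $x$ and $y$ gives an equilibrium. Conversely, an equilibrium matching the guess becomes a solution after $x$ and $y$ are scaled by suitable positive numbers.

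Each of the $9n^2$ systems is $\ell$-row-sparse, and is $(\ell+1)$-column-sparse if the game is $\ell$-sparse. Apply Theorem 5 with $s=2k$. By Claim 4, if the desired equilibrium exists, some output has at most $k$ positive entries for each player. ◀

## References

1. S. J. Chung. NP-completeness of the linear complementarity problem. *Journal of Optimization Theory and Applications*, 60:393–399, 1989.
2. G. Codato and M. Fischetti. Combinatorial Benders' cuts for mixed-integer linear programming. *Operations Research*, 54:756–766, 2006.
3. T. H. Cormen, C. E. Leiserson, R. L. Rivest, and C. Stein. *Introduction to Algorithms*, 3rd edition. MIT Press, 2009.
4. R. W. Cottle, J. S. Pang, and R. E. Stone. *The Linear Complementarity Problem*. Academic Press, 1992.
5. P. Damaschke. Sparse solutions of sparse linear systems: fixed-parameter tractability and an application of complex group testing. *Theoretical Computer Science*, 511:137–146, 2013.
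6. V. Estivill-Castro and M. Parsa. Computing Nash equilibria gets harder: new results show hardness even for parameterized complexity. In *Proceedings of CATS*, 2009.
7. P. Giannopoulos, C. Knauer, G. Rote, and D. Werner. The parameterized complexity of some geometric problems in unbounded dimension. arXiv:0906.3469, 2009.
8. D. Hermelin, C.-C. Huang, S. Kratsch, and M. Wahlström. Parameterized two-player Nash equilibrium. *Algorithmica*, 65, 2013. arXiv:1006.2063.
9. J. Hu, J. E. Mitchell, J. S. Pang, K. P. Bennett, and G. Kunapuli. On the global solution of linear programs with linear complementarity constraints. *SIAM Journal on Optimization*, 19:445–471, 2008.
10. R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62:367–375, 2001.
11. R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63:512–530, 2001.
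12. S. Kratsch. On polynomial kernels for integer linear programs: covering, packing and feasibility. In *Proceedings of ESA*, pages 647–658, 2013.
13. S. Kratsch and M. Wahlström. Preprocessing of Min Ones problems: a dichotomy. arXiv:0910.4518, 2009.
14. D. Lokshtanov, D. Marx, and S. Saurabh. Slightly superexponential parameterized problems. *SIAM Journal on Computing*, 47:675–702, 2018.
15. M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. In *Proceedings of SODA*, pages 1065–1075, 2010.
16. A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
17. H. Sumita, N. Kakimura, and K. Makino. The linear complementarity problems with a few variables per constraint. *Mathematics of Operations Research*, 40:1015–1026, 2015.
18. H. Sumita, N. Kakimura, and K. Makino. Parameterized complexity of sparse linear complementarity problems. In *Proceedings of IPEC*, LIPIcs 43, pages 355–364, 2015. All comparisons refer to this version; we have not consulted the journal version (*Algorithmica*, 2017).
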